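# A Single Neuron on Cantor Sets: The Complexity of Verification on Fractal Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact verification of ReLU networks whose inputs range over a Cantor set. Bournez, Cohen, Cohen and Wurm proved that deciding whether a network has a zero is NP-complete at width 3 when the input has $n$ base-4 digits, all in $\{1,3\}$. At width 1, with one input, they gave a polynomial-time algorithm. We determine how far the width can be lowered on such inputs.

Our main result is that *verifying a single neuron with two inputs is PSPACE-complete when the digit strings are infinite*, even for fixed weights. Geometrically, there is a fixed rational slope for which it is PSPACE-complete to decide whether a rational line of that slope meets the four-corner Cantor set. This is one case of a trichotomy. Fix a Cantor set with $N$ evenly spaced digits in base $B>N$, and put $\mu=(N-1)/(B-1)$. For fixed $k\ge2$, verifying a neuron with $k$ non-zero weights is in P if $\mu\ge 1/2$, NP-complete if $1/k\le\mu<1/2$, and PSPACE-complete if $\mu<1/k$.

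On the $n$-digit encoding set, with $n$ in unary, the same construction gives NP-completeness at width 1 with two inputs and at width 2 with one input. It also makes counting zeros on $[0,1]$ #P-hard at width 4. Finally, we construct a fixed Cantor set with three rational digits whose rational points form a PSPACE-complete set, and a fixed three-neuron network with PSPACE-complete point-to-point reachability.

**Keywords:** Neural network verification, Complexity theory, Cantor sets, Newhouse thickness, Piecewise-affine maps

## 1 Introduction

The existential verification problem asks whether some admissible input makes a given network output zero. For ReLU networks on polyhedral domains it is NP-complete [4]. A narrow network cannot give each Boolean variable its own neuron, so reductions store many bits in one real number. The usual encoding, due to Siegelmann and Sontag [3], uses the digits 1 and 3 in base 4. We write $\mathbb D_n$ for the set of encodings of length $n$, and $\mathbb D_\infty$ for the Cantor set of infinite encodings.

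**Width as a measure of hardness.** Bournez, Cohen, Cohen and Wurm [1] prove NP-completeness at width 3 on $\mathbb D_n$, and at width 4 on $[0,1]$. They prove tractability at width 1 for one input, conjecture NP-hardness at width 2, and ask whether hardness of counting extends to $[0,1]$. A sequel [2] treats iterated blocks of width 4. In both papers the layers carry out the computation, by extracting digits and testing them. We show that the encoding set can carry out the computation by itself.

**Main contribution.** We obtain the following picture for the exact zero test, with $n$ in unary and all other numbers in binary.

| Input set | Width 1 | Any width $\ge2$ |
|---|---|---|
| $\mathbb D_n$ | in P [1] | **NP-complete** (width $\ge3$ in [1]) |
| $\mathbb D_n^2$ | **NP-complete** | NP-complete |
| $\mathbb D_\infty$ | in $\Sigma_2^p$ | in $\Sigma_2^p$ |
| $\mathbb D_\infty^2$ | **PSPACE-complete** | **PSPACE-complete** |

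The first row proves the width-2 conjecture on the encoding set. The last row is the main result. One neuron with fixed weights, of which only the bias varies, is as hard to verify on $\mathbb D_\infty^2$ as an arbitrary network. By the third row, the second input cannot be dropped unless the polynomial hierarchy collapses.

Theorem 5.1 classifies single neurons with at least two non-zero weights, on every Cantor set with evenly spaced digits in an integer base. The boundaries between P, NP and PSPACE are exactly the thickness thresholds of Newhouse [5] and Astels [6]. Thus base 4 is the first hard base for two digits, since the middle-third set is tractable. Also, on $\mathbb D_\infty$, a third input with non-zero weight *lowers* the complexity from PSPACE-complete to NP-complete.

**Fixed systems in dimension one.** One input is enough if the digits need not be evenly spaced. There is a rational $\theta$ near 2 such that membership in the base-4 Cantor set with digits $\{1,\theta,3\}$ is PSPACE-complete (Theorem 5.7). With two digits, or with $\theta=2$, membership is in coNP. Similarly, one fixed continuous map with three pieces, of slopes $3,-3,3$, has PSPACE-complete reachability (Theorem 5.8).

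**Earlier work.** Rational projections of such fractals were studied by Kenyon [7]. Deciding rational membership by a finite automaton of exponential size is standard; see Boker, Henzinger and Otop [8] for two digits. In the approximate sense of computable analysis, suitably separated self-similar sets are polynomial-time computable [9]. When a planar affine fractal is part of the input, intersection with a segment is undecidable [10].

The closest lower bounds we know concern one integer register. Reachability is PSPACE-complete when the program is part of the input [11]. By a recent result [12], this persists for a bounded number of maps $x\mapsto qx+b$ with $q\ge3$ fixed and the translations given in the input. In Theorem 5.7 there are three maps, their translations are fixed too, and only a rational starting point varies. We know of no earlier hardness result for lines through a fixed Cantor dust.

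**Technical highlights.** If $a$ is very close to 1, the equation $ax+y=b$ behaves as a shift register. Each digit of $x$ is fed back into later positions, at delays given by the digits of $a-1$. Below the thickness threshold, no carry can disturb this process (Lemma 3.2).

A fixed slope gives the register only constant memory. To reach PSPACE with constant memory we use Barrington's theorem [13] in the manner of Cai and Furst [14] and Hertrampf et al. [15]. The exponentially long program is stored in the expansion of $b$, using the Chinese remainder encoding of Stockmeyer and Meyer [16]. Lemma 3.3 is a variant of these known results, close to Lohrey's theorem on compressed words [17]. The new step is to run the resulting automaton inside one linear equation.

**Organisation.** Section 2 gives the definitions and Section 3 the four lemmas behind the reductions. Section 4 treats encodings of bounded length. Section 5 treats the limit sets.

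## 2 Definitions

### 2.1 Neural network model

As in [1], a network alternates rational affine maps with layers of the activation $\operatorname{ReLU}(s)=\max(s,0)$. Its width is the largest size of a hidden layer. Rationals are written as fractions in binary. We write $f^{[n]}$ for the $n$-th iterate of $f$.

### 2.2 Encoding sets

For an integer $B\ge2$ and a finite set $\Delta\subset\mathbb Q$, let
$$K(B,\Delta)=\Big\{\sum_{i\ge1}d_iB^{-i}: d_i\in\Delta\Big\}.$$
For $2\le N<B$ we put $K_{B,N}=K(B,\{0,\dots,N-1\})$ and
$$\mu=\max K_{B,N}=\frac{N-1}{B-1}.$$
This set is symmetric under $x\mapsto\mu-x$, and its Newhouse thickness is $\mu/(1-\mu)$. Any $N$ evenly spaced rational digits give a rational affine image of it.

In particular $\mathbb D_\infty=K(4,\{1,3\})=\frac13+2K_{4,2}$, with $\mu=\frac13$. Its square is a copy of the four-corner Cantor set. The finite encodings form the set $\mathbb D_n=\{\sum_{i=1}^n d_i4^{-i}:d_i\in\{1,3\}\}$.

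**Definition 2.1** ($\mathrm{Neuron}(K,k)$).

- *Input:* non-zero rationals $a_1,\dots,a_k$ and a rational $b$.
- *Question:* are there $x_1,\dots,x_k\in K$ with $\sum_i a_ix_i=b$?

This is the zero test for the width-1 network $\operatorname{ReLU}(\sum_i a_ix_i-b+1)-1$. Replacing $K$ by a rational affine image only changes $b$.

We identify a set $X\subseteq\mathbb N$ with the power series $\sum_{i\in X}z^i$. For a series $F$, the coefficient of $z^i$ is $F_i$, and $\|F\|_1=\sum_i|F_i|$.

## 3 Auxiliary results

The first lemma replaces the fractal gadget of [1] by one without spurious zeros. It uses the familiar folding map [18].

**Lemma 3.1** (Exact gadget). *There is a width-2 network $\Gamma_n:\mathbb R\to\mathbb R_{\ge0}$ of depth $n+1$ whose zero set is exactly $\mathbb D_n$. Its hidden layers after the first are copies of one fixed layer.*

*Proof.* Let $V(s)=4|s|-1$ and $Z_n=\{\sum_{i=1}^n\pm4^{-i}\}$, with $Z_0=\{0\}$. We have $V(s)\in Z_{n-1}$ if and only if $s=\pm(1+w)/4$ for some $w\in Z_{n-1}$. Since $Z_{n-1}$ is symmetric, this says that $s\in Z_n$. By induction, the zero set of $V^{[n]}$ is $Z_n$.

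Put $\gamma_n=(1-4^{-n})/3$, so that $\mathbb D_n=2\gamma_n+Z_n$, and let $\Gamma_n(x)=|V^{[n]}(x-2\gamma_n)|$. Each layer stores $\operatorname{ReLU}(s)$ and $\operatorname{ReLU}(-s)$, whose sum is $|s|$. ∎

The next lemma turns a translation-invariant system of constraints on a set $X$ into a single equation.

**Lemma 3.2** (Compilation into one weight). *Let $K=K_{B,N}$ and $k\ge2$, with $k\mu<1$. Let $E\in\mathbb Z[z]$ and $c\in\mathbb Z[[z]]$ have zero constant term, with $|c_i|\le1$ for all $i$. Let $A\subseteq\{1,2,\dots\}$, and for $X\subseteq A$ put*
$$Y_X=c+EX-X.$$
*Let $L=2+\|E\|_1$. Let $\ell$ be the least positive integer for which $t=B^{-\ell}$ satisfies $7L^2t<1-k\mu$. Set*
$$a=1+t-E(t^3),\qquad b=c(t^3)+tA(t^3).$$

1. *If $X\subseteq A$ and all coefficients of $Y_X$ lie in $\{0,1\}$, then $x=X(t^3)$ and $y=Y_X(t^3)+t\,(A-X)(t^3)$ belong to $K$, and $ax+y=b$.*
2. *Let $J\in\{1,2,\dots\}\cup\{\infty\}$, with $t^\infty=0$. Suppose that $x\in K$, that $y$ is a sum of $k-1$ elements of $K$, and that $|ax+y-b|\le t^{3J}$. Then some $X\subseteq A\cap[0,J)$ satisfies $(Y_X)_i\ge0$ for all $i<J$. If $J$ is finite, then also $0\le x-X(t^3)<t^{3J-1}$.*

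*Proof.* In part 1, both numbers have base-$B$ digits in $\{0,1\}$, and the identity follows by expanding.

For part 2, cut the expansions into blocks of $\ell$ digits. This gives $x=\sum_{j\ge1}\xi_jt^j$ and $y=\sum_{j\ge1}\upsilon_jt^j$ with non-negative integers $\xi_j,\upsilon_j$, where $\upsilon_j$ is the sum of the $j$-th blocks of the $k-1$ summands. Set $\xi_j=\upsilon_j=0$ for $j\le0$. The tails $x_j=\sum_{m\ge j}\xi_mt^{m-j}$ and $y_j=\sum_{m\ge j}\upsilon_mt^{m-j}$ satisfy
$$0\le (x_j+y_j)-(\xi_j+\upsilon_j)\le k\mu.\tag{1}$$

Put $\beta(z)=c(z^3)+zA(z^3)$ and $G(z)=E(z^3)-z$. Then $b=\beta(t)$, $a=1-G(t)$ and $\|G\|_1=L-1$. Since $|E(t^3)|\le t$, we have $1\le a\le1+2t$. Define
$$\zeta_j=\beta_j+\sum_{e\ge1}G_e\,\xi_{j-e}.$$

*There are no carries.* Let $j<3J$, and suppose that $\xi_m\le L$ and $\xi_m+\upsilon_m=\zeta_m$ for all $m<j$. We claim that $\xi_j+\upsilon_j=\zeta_j$.

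Let $F=\sum_{m<j}\xi_mz^m$. The series $\beta+GF$ has coefficient $\zeta_m$ at every index $m\le j$. All its coefficients have absolute value at most $1+(L-1)L\le L^2$. Hence
$$b-aF(t)-\sum_{m<j}\upsilon_mt^m=(\beta+GF)(t)-\sum_{m<j}\zeta_mt^m=t^j(\zeta_j+\rho),\qquad|\rho|\le2L^2t.$$
It follows that
$$|ax_j+y_j-\zeta_j|\le2L^2t+t^{3J-j}\le3L^2t<1.$$
In particular $x_j\le L^2+1\le2L^2$, so $(a-1)x_j\le4L^2t$. Therefore $|x_j+y_j-\zeta_j|\le7L^2t<1-k\mu$. By (1), the integers $\xi_j+\upsilon_j$ and $\zeta_j$ differ by less than 1. This proves the claim.

*Only positions in $A$ are used.* We proceed by induction on $i<J$. Suppose that $\xi_m+\upsilon_m=\zeta_m$ for all $m<3i$, and that $\sum_{m<3i}\xi_mz^m=X'(z^3)$ for a set $X'\subseteq A$. Three successive applications of the claim give
$$\begin{aligned}
\xi_{3i}+\upsilon_{3i}&=c_i+(EX')_i,\\
\xi_{3i+1}+\upsilon_{3i+1}&=A_i-\xi_{3i},\\
\xi_{3i+2}+\upsilon_{3i+2}&=-\xi_{3i+1}.
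\end{aligned}$$
The first line gives $\xi_{3i}\le L$, which permits the second application. The second gives $\xi_{3i}\le A_i$ and $\xi_{3i+1}\le1$, which permits the third. The third forces $\xi_{3i+1}=\xi_{3i+2}=0$. This completes the induction.

Take $X=\{i<J:\xi_{3i}=1\}$. The first line now reads $(Y_X)_i=\upsilon_{3i}\ge0$. For finite $J$, the blocks of $x$ of index less than $3J$ are those of $X(t^3)$, which gives the last assertion. ∎

An *interleaved word* is given by non-empty finite words $u_0,\dots,u_{R-1}$. It is the infinite word $w$ with $w_{Rs+r}=u_r[s\bmod|u_r|]$ for $s\ge0$ and $0\le r<R$. Its period can be exponential in the size of this description.

We use Barrington's theorem [13] in the following form. Given a 5-cycle $\tau\in S_5$ and a circuit of fan-in two and logarithmic depth, one can build in polynomial time a list of instructions with two properties. Each instruction selects one of two elements of $S_5$ according to one input bit. The product of the selected elements is $\tau$ if the circuit accepts, and $1$ otherwise. We also use his observation that a 5-cycle, hence by conjugation every 5-cycle, is a commutator of two 5-cycles.

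**Lemma 3.3** (A fixed automaton). *There is a fixed deterministic finite automaton, with a partial transition function, that has the following property. From a quantified Boolean sentence $\Phi$ one can compute in polynomial time an interleaved word on which the run is infinite if and only if $\Phi$ is true.*

*Proof.* Write $\Phi=\exists\alpha_1\forall\alpha_2\cdots\exists\alpha_{n-1}\forall\alpha_n\,\varphi$ with $\varphi$ in 3-CNF. For $\alpha\in\{0,1\}^n$ put $v(\alpha)=\varphi(\alpha)$. For shorter strings put $v(\alpha)=\operatorname{NAND}(v(\alpha0),v(\alpha1))$. Two levels of NAND make an OR of ANDs, so the value of the empty string is the truth value of $\Phi$.

*A product of exponential length.* Call $(g_0,g_1)\in A_5^2$ *admissible* if $g_0g_1^{-1}$ is a 5-cycle. For each such pair fix 5-cycles $\lambda,\kappa$ with $\lambda\kappa\lambda^{-1}\kappa^{-1}=g_0g_1^{-1}$. Its four *children*, numbered $0$ to $3$, are the admissible pairs
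$$(1,\lambda),\qquad(1,\kappa),\qquad(1,\lambda^{-1}),\qquad(g_1,\kappa^{-1}g_1).$$

Fix a 5-cycle $\tau$, and label the complete 4-ary tree of depth $n$ as follows. The root has the empty string and the pair $(\tau,1)$. The $j$-th child of a node appends $j\bmod2$ to its string and takes the $j$-th child of its pair. A node with string $\alpha$ and pair $(g_0,g_1)$ has *value* $g_{v(\alpha)}$.

With $e=v(\alpha0)$ and $e'=v(\alpha1)$, the product of the values of its children is $\lambda^e\kappa^{e'}\lambda^{-e}\kappa^{-e'}g_1$. This is $g_0$ if $e=e'=1$, and $g_1$ otherwise, so it equals the value of the node. If $h(0),\dots,h(4^n-1)$ are the leaf values from left to right, their product is therefore $1$ if and only if $\Phi$ is true.

The value $h(s)$ is computed from the binary digits of $s$ in logarithmic depth. Indeed, the string is read off the digits, $\varphi$ is a 3-CNF, and the pair is obtained by composing $n$ maps on a fixed finite set.

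*Passing to residues.* Let $p_1,\dots,p_{2n}$ be the first $2n$ primes, and let $\Pi\ge4^n$ be their product. Put $h(s)=1$ for $4^n\le s<\Pi$, and extend $h$ with period $\Pi$. Put $h'(s)=\tau$ if $s\equiv-1\pmod\Pi$, and $h'(s)=1$ otherwise.

Take as input bits the truth values of the congruences $s\equiv r\pmod{p_j}$. Let $e_{j,r}\in[0,\Pi)$ be congruent to $r$ modulo $p_j$ and to $0$ modulo the other primes. Then $s\bmod\Pi$ is obtained from $\sum_je_{j,\,s\bmod p_j}$ by subtracting one of $0,\Pi,\dots,(2n-1)\Pi$, and these can be tried in parallel. Iterated addition and comparison have polynomial-time constructible circuits of logarithmic depth [19]. So do, therefore, the predicates $h(s)=g$ and $h'(s)=\tau$.

The 5-cycles generate $A_5$. For each $g\in A_5$, write $g$ as a product of 5-cycles, and concatenate the corresponding Barrington programs for the predicate $h(s)=g$. Concatenating over all $g$ gives a program with product $h(s)$. A second program has product $h'(s)$. As a function of $s$, every instruction has period $p_j$ for some $j$.

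*The automaton.* Its states are the elements of $S_5\times S_5$, and it starts at $(1,1)$. A letter from $S_5\times S_5$ acts by right multiplication. One more letter $\#$ sends $(g,g')$ to $(g,1)$, except that it is undefined when both $g\ne1$ and $g'\ne1$.

Take one word $u_r$ for each instruction of the first program, acting on the first coordinate. Follow these by one word for each instruction of the second program, acting on the second coordinate, and then by the word $\#$. In round $s$, the letter $\#$ is read in state $(h(0)\cdots h(s),\,h'(s))$. If $\Phi$ is false, the run blocks in round $\Pi-1$. If $\Phi$ is true, it never blocks. ∎

We next encode this run by a recurrence of the kind used in Lemma 3.2.

**Lemma 3.4** (A run as a set of positions). *There is a fixed non-zero polynomial $E$, with coefficients in $\{0,1\}$ and $E(0)=0$, that has the following property. To each sentence $\Phi$ correspond sets $A,C,S,X\subseteq\{1,2,\dots\}$ and a positive integer $i_0\notin C$ such that:*

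1. *$X=A\cap S$, $A\cap C=\emptyset$, and $S=z^{i_0}+EX$ as power series.*
2. *If $\Phi$ is true, then $X$ is infinite and $C\subseteq S$. If $\Phi$ is false, then $X$ and $S$ are finite and $C\not\subseteq S$.*
3. *$A$ is a periodic subset of $\mathbb N$. For each fixed integer $q\ge2$, the rationals $q^{-i_0}$, $A(1/q)$ and $C(1/q)$ are computable in polynomial time.*

*All exponents of $E$ exceed 2, and $E$ can be chosen with arbitrarily large least exponent.*

*Proof.* Let $\delta$ be the transition function from Lemma 3.3, and let $w$ be the word associated with $\Phi$. Form a directed graph on the triples (state, letter, parity) and one further vertex $*$. Every triple has an edge to $*$. When $\delta(q,\sigma)$ is defined, $(q,\sigma,e)$ also has an edge to $(\delta(q,\sigma),\sigma',1-e)$ for every letter $\sigma'$. There are no loops.

Assign distinct powers of two $\pi(v)\in[1,H]$ to the vertices. A non-zero difference $\pi(v')-\pi(v)$ then determines the pair $(v,v')$. Fix any integer $T\ge3H$, and put
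$$E=\sum_{v\to v'}z^{T+\pi(v')-\pi(v)}.$$
Let $q_0,q_1,\dots$ be the run on $w$, and put $v_s=(q_s,w_s,s\bmod2)$ whenever $q_s$ exists. Define $i_0=\pi(v_0)$ and
$$\begin{aligned}
X&=\{sT+\pi(v_s): q_s\text{ exists}\},\\
A&=\{sT+\pi(q,w_s,s\bmod2):s\ge0,\ q\text{ any state}\},\\
C&=\{sT+\pi(*):s\ge1\}.
\end{aligned}$$

The terms of $EX$ that come from $v_s$ have distinct exponents, all in the open interval $((s+1)T-H,\,(s+1)T+2H)$. These intervals are disjoint and lie above $H$. Hence $S:=z^{i_0}+EX$ is a set, and its only element in $[0,H]$ is $i_0$.

A position $(s+1)T+\pi(v')$ belongs to $S$ exactly when $v_s$ exists and $\pi(v')-\pi(v_s)$ is the difference along some edge. By the choice of $\pi$, that edge must be $v_s\to v'$. For a position in $A$, this says that $v'=v_{s+1}$. For a position in $C$, it says that $v_s$ exists. Parts 1 and 2 follow.

For part 3, the series $C$ is geometric. Split $A$ according to $r=s\bmod R$. On this class, $(w_s,s\bmod2)$ has period $2R|u_r|$ in $s$. Thus $A$ is periodic, and is a sum of polynomially many terms $z^e/(1-z^{2R|u_r|T})$ with $e$ polynomially bounded. ∎

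## 4 Results for encodings of bounded length

**Theorem 4.1.** *With $n$ given in unary, deciding whether a network has a zero is NP-complete, and counting its zeros is #P-complete, for:*

1. *a single neuron on $\mathbb D_n^2$;*
2. *networks of width 2 on $\mathbb D_n$.*

*Counting zeros on $[0,1]$ is #P-hard for networks of width 4 with finitely many zeros. In the last two settings, all hidden layers after the first can be copies of one fixed layer.*

**Membership.** In cases 1 and 2, guess the digits and evaluate the network exactly.

### 4.1 Reduction from 3-Sat

An *exact-one system* consists of Boolean variables $u_1,\dots,u_m$ and equations $\sum_{i\in I}u_i=1$. There is a standard parsimonious reduction from 3-Sat to such systems. Write the formula with NOT and AND gates, and give each wire $u$ a companion $\bar u$ with $u+\bar u=1$. Express $w=u\wedge v$ by
$$w+s+\bar u=1,\qquad w+s'+\bar v=1,\qquad s+s'+s''=1,$$
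with three new variables. These equations force $w=u\wedge v$ and determine $s,s',s''$. Finally, require the output wire to equal 1.

Given such a system, put $\pi_i=2mi^2+i$, $p=\pi_m+1$ and $A=\{\pi_1,\dots,\pi_m\}$. The set $A$ is a Sidon set: a non-zero difference $\pi_j-\pi_i$ determines $j-i$, then $j^2-i^2$, and hence $(i,j)$. A subset $X\subseteq A$ encodes the assignment $u_i=X_{\pi_i}$.

For each equation $I$, let $U_I=\sum_{i\in I}z^{p-\pi_i}$, and form the two polynomials
$$U_IX-z^p,\qquad U_I(A-X)-(|I|-1)z^p.$$
Both have degree less than $2p$. Their coefficients of $z^p$ are $\sum_{i\in I}u_i-1$ and $1-\sum_{i\in I}u_i$. By the Sidon property, all their other coefficients lie in $\{0,1\}$.

List these polynomials as $W_1,\dots,W_h$, and set
$$Y_X=(A-X)+\sum_{r=1}^hz^{2pr}W_r,\qquad J=2p(h+1).$$
Then $\deg Y_X<J$. Moreover $Y_X=c+EX-X$, where $E$ is a sum of terms $\pm z^{2pr}U_I$, and $c=Y_\emptyset$ has coefficients in $\{-1,0,1\}$. Both have zero constant term, so Lemma 3.2 applies. The numbers $a$ and $b$ are computable in polynomial time. By construction, we have the following.

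**Claim 4.2.** *If $X$ solves the system, all coefficients of $Y_X$ lie in $\{0,1\}$. If all coefficients of $Y_X$ are non-negative, then $X$ solves the system.*

### 4.2 Correctness of the reduction

*Proof of Theorem 4.1.* Apply Lemma 3.2 with $K=K_{4,2}$ and $k=2$. Put $n=\ell(3J-1)$, and let $K_n$ consist of the elements of $K$ with at most $n$ digits.

By part 1 of the lemma, each solution $X$ of the system gives a solution $(x,y)\in K_n^2$ of $ax+y=b$, with $x=X(t^3)$. Conversely, let $(x,y)\in K_n^2$ solve this equation. By part 2 and Claim 4.2, some solution $X$ satisfies $0\le x-X(t^3)<4^{-n}$. Both numbers are multiples of $4^{-n}$, so they are equal. The two solution sets are therefore in bijection.

We have $\mathbb D_n=\gamma_n+2K_n$. With $b'=2b+(a+1)\gamma_n$, the solutions of the system thus correspond bijectively to the solutions of $ax+y=b'$ in $\mathbb D_n^2$. This proves case 1. By Lemma 3.1, they also correspond bijectively to the zeros of the width-2 network $\Gamma_n(b'-ax)$ on $\mathbb D_n$, and to the zeros of the width-4 network
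$$\Gamma_n(x)+\Gamma_n(b'-ax)$$
on $[0,1]$. ∎

Apart from the depth, these networks depend on the formula only through their first layer. No later layer evaluates a clause.

## 5 Results for inputs in the limit set

**Theorem 5.1** (Trichotomy). *Fix $2\le N<B$ and $k\ge2$, and let $\mu=(N-1)/(B-1)$. The problem $\mathrm{Neuron}(K_{B,N},k)$ is:*

1. *in P if $\mu\ge1/2$;*
2. *NP-complete if $1/k\le\mu<1/2$;*
3. *PSPACE-complete if $\mu<1/k$.*

*In case 3 there is a rational $a$, depending only on $B,N,k$, such that the problem is PSPACE-complete for the fixed weights $(a,1,\dots,1)$.*

### 5.1 Upper bounds

**Proposition 5.2.** *Fix $B$ and a finite $\Delta\subset\mathbb Q$, and let $K=K(B,\Delta)$. Deciding whether a ReLU network of any width, with any number $k$ of inputs, has a zero on $K^k$ is in PSPACE.*

*Proof.* Guess an activation pattern. Its zeros are described by a system $Wx\le r$ of polynomial size. Let $\Lambda$ be an integer of polynomial size that bounds every coordinate of $|Wx|$ on $K^k$.

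Start from the vector $\min(r,\Lambda)$, taken coordinatewise. Allow the moves $r'\mapsto\min(Br'-Wd,\Lambda)$ for $d\in\Delta^k$, and require all coordinates to stay at least $-\Lambda$. The digits of a solution give an infinite path. Conversely, an infinite path with digits $d_1,d_2,\dots$ gives
$$r-W\sum_{i\le j}d_iB^{-i}\ge-\Lambda B^{-j}\quad\text{for all }j,$$
and hence a solution in the limit.

The states are bounded and have a common denominator of polynomial size. The existence of an infinite path is therefore decidable in nondeterministic polynomial space, which equals PSPACE. ∎

For the rest of this subsection and the next, $K=K_{B,N}$. The next lemma is the homogeneous case of the theorems of Newhouse and Astels [5, 6]. We include its short proof.

**Lemma 5.3.** *If $k\mu\ge1$ and the positive weights satisfy $\max_i a_i\le B\min_i a_i$, then $\sum_ia_iK=[0,\mu\sum_ia_i]$.*

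*Proof.* Suppose that $a_1$ is largest. Let $a'$ be obtained by replacing $a_1$ with $a_1/B$. The new weights lie in $[a_1/B,a_1]$, so they satisfy the same hypothesis, and $\mu\sum_ia_i'\ge a_1/B$. The intervals $da_1/B+[0,\mu\sum_ia'_i]$, for $0\le d<N$, therefore cover $[0,\mu\sum_ia_i]$.

Given a target in this interval, choose such a $d$ as the next digit of $x_1$, subtract $da_1/B$, and repeat with $a'$. All weights tend to zero, so the chosen digits represent the target. ∎

By the symmetry of $K$, we may assume that $a_1\ge\dots\ge a_k>0$.

**Membership in NP when $k\mu\ge1$.** For each $i$, choose $j_i\ge0$ with $a_iB^{-j_i}\in[a_k,Ba_k)$. These integers are polynomially bounded. Guess the first $j_i$ digits of $x_i$. By Lemma 5.3, the possible contributions of the remaining digits form an explicit interval, so one comparison with this interval finishes the test.

**Membership in P when $2\mu\ge1$.** Choose $j\ge0$ with $a_1B^{-j}\in[a_2,Ba_2)$. By Lemma 5.3, $a_1B^{-j}K+a_2K$ is an interval of length at least $\mu a_2$. Each further set $a_iK$ lies in $[0,\mu a_i]$ and contains both endpoints, so adding it again gives an interval. The resulting interval is $[0,\Lambda]$, with $\Lambda=\mu(a_1B^{-j}+a_2+\dots+a_k)$.

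Reject if $b<0$. Otherwise find, digit by digit, the largest $x\in K$ with at most $j$ digits such that $a_1x\le b$. Accept if and only if $b-a_1x\le\Lambda$.

### 5.2 Hardness

**NP-hardness when $2\mu<1\le k\mu$.** Take the data of Section 4.1, and apply Lemma 3.2 with 2 in place of $k$. Use the weights $(a,1,\eta,\dots,\eta)$, where $\eta=t^{3J}/k$.

A solution of the exact-one system gives a solution of the equation in which the last $k-2$ inputs are zero. Conversely, any solution of the equation satisfies $|ax_1+x_2-b|\le t^{3J}$. Part 2 of the lemma and Claim 4.2 then give a solution of the system.

**PSPACE-hardness when $k\mu<1$.** Take $E,A,C,S,X,i_0$ from Lemma 3.4, and apply Lemma 3.2 with $c=z^{i_0}-C$. Since $E$ is fixed, so are $t$ and $a$. The number $b$ is computable from $\Phi$ in polynomial time.

**Claim 5.4** (Completeness). *If $\Phi$ is true, then $ax_1+x_2+\dots+x_k=b$ has a solution in $K^k$.*

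*Proof.* Here $Y_X=S-C-X$, and $C$ and $X$ are disjoint subsets of $S$. Apply Lemma 3.2(1), and set the remaining inputs to zero. ∎

**Claim 5.5** (Soundness). *If this equation has a solution in $K^k$, then $\Phi$ is true.*

*Proof.* Lemma 3.2(2), with $J=\infty$, gives a set $X'\subseteq A$ such that all coefficients of $Y_{X'}$ are non-negative. We show by induction that $X'\subseteq X$ and $C\subseteq S$.

Suppose that $X'\cap[0,i)\subseteq X$. The polynomial $E$ has non-negative coefficients and no constant term, so $(EX')_i\le(EX)_i$. Hence
$$0\le(Y_{X'})_i\le S_i-C_i-X'_i.$$
If $i\in X'$, then $i\in S\cap A=X$. If $i\in C$, then $i\in S$. Thus $C\subseteq S$, and $\Phi$ is true by Lemma 3.4(2). ∎

This proves Theorem 5.1. Taking $(B,N,k)=(4,2,2)$ gives the statement about the four-corner Cantor set.

### 5.3 One input: two digits versus three

With one input, evenly spaced digits cannot give PSPACE-hardness unless the polynomial hierarchy collapses.

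**Proposition 5.6.** *Membership of a rational in $K=K_{B,N}$ is in coNP. The zero test on $K$ for one-input networks of any width is in $\Sigma_2^p$.*

*Proof.* A rational $x=p/q\in[0,1)$ lies in $K$ if and only if the fractional part of $B^jx$ is at most $\mu$ for every $j\ge0$. It suffices to consider $j<q$, and a violating $j$ is checked by modular exponentiation.

For a network, the zeros in $[0,1]$ with a given activation pattern form a closed interval $I$ whose endpoints have polynomial size. Suppose that $I$ contains a point $x\in K$ and has positive length. Keep the first $j$ digits of $x$, where $B^{-j}<|I|$. Completing them by zeros, or by digits $N-1$, gives two points of $K$ on either side of $x$, at least one of which lies in $I$.

So if there is a zero in $K$, there is a rational one of polynomial size. Guess it, and check its membership in coNP. ∎

This covers the base-4 digit sets $\{1,3\}$ and $\{1,2,3\}$. An arbitrarily small change to the middle digit can raise the complexity to PSPACE.

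**Theorem 5.7.** *There are rationals $\theta$, arbitrarily close to 2, for which deciding whether a given rational belongs to $K(4,\{1,\theta,3\})$ is PSPACE-complete. The three first-level pieces of these sets are separated by gaps.*

*Proof.* Membership in PSPACE follows from Proposition 5.2. For hardness, use Lemma 3.4 with $t=1/16$. Put $\varepsilon=E(t)<1/10$ and $u=2-\varepsilon$.

Let $K=K(4,\{0,1,u\})\subseteq[0,\frac23]$. Then $4K=\{0,1,u\}+K$, and the three translates have disjoint convex hulls. With $\theta=1+2/u$, we have $K(4,\{1,\theta,3\})=\frac13+\frac2uK$. Also $\theta\to2$ as the least exponent of $E$ grows. It therefore suffices to prove hardness for $4K$.

Define $d_i=A_i+S_i-C_i-\varepsilon X_i$. By Lemma 3.4(1), $d_i\in\{-1,0,1,u\}$, and $d_i=-1$ exactly when $i\in C\setminus S$. Since $S(t)=t^{i_0}+\varepsilon X(t)$,
$$b:=\sum_{i\ge0}d_it^i=t^{i_0}+A(t)-C(t).$$
So $b$ is computable in polynomial time.

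If $\Phi$ is true, no $d_i$ equals $-1$. Inserting a zero between consecutive digits shows that $b\in4K$.

Conversely, suppose that $b\in4K$. Put $r_i=\sum_{m\ge i}d_mt^{m-i}$, so that $r_0=b$ and $r_i=d_i+\rho_i$, with $\rho_i=r_{i+1}/16$ and $|\rho_i|\le\frac2{15}$. Assume that $r_i\in4K$, say $r_i\in d+K$ with $d\in\{0,1,u\}$. Then
$$|d-d_i|\le\tfrac23+\tfrac2{15}=\tfrac45.$$
Distinct elements of $\{-1,0,1,u\}$ differ by more than $\frac9{10}$. Hence $d_i=d\ne-1$ and $\rho_i\in K$.

Now $4\rho_i$ belongs to $4K$ and is less than 1, so it belongs to $K$. Therefore $r_{i+1}=16\rho_i\in4K$. By induction no $d_i$ equals $-1$. Thus $C\subseteq S$, and $\Phi$ is true. ∎

### 5.4 A fixed network with three neurons

For $0<\varepsilon<\frac13$, put $b_1=(2-\varepsilon)/6$ and $b_2=(4-\varepsilon)/6$. Define the continuous map
$$f_\varepsilon(r)=\begin{cases}3r,&r\le b_1,\\2-\varepsilon-3r,&b_1\le r\le b_2,\\3r-2,&r\ge b_2.\end{cases}$$
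On $[0,\infty)$ it agrees with the network
$$3\operatorname{ReLU}(r)-6\operatorname{ReLU}(r-b_1)+6\operatorname{ReLU}(r-b_2).$$

**Theorem 5.8.** *There is a fixed rational $\varepsilon$ for which the following problem is PSPACE-complete: given rationals $r,r'\in[0,1]$, is $f_\varepsilon^{[j]}(r)=r'$ for some $j\ge0$? The same holds for the network above.*

*Proof.* All points of an orbit have a common denominator of polynomial size. An orbit of $f_\varepsilon$ that leaves $[0,1]$ never returns. For the network, the only difference is that negative values are sent to the fixed point 0. Both problems are therefore in PSPACE.

For hardness, use Lemma 3.4 with $t=1/9$. Put $\varepsilon=E(t)$ and $f=f_\varepsilon$. Let
$$d_i=A_i+S_i-\varepsilon X_i\in\{0,1,2-\varepsilon\},\qquad r_i=\frac29\sum_{m\ge i}d_mt^{m-i}.$$
Then $0\le r_i\le(2-\varepsilon)/4$ and $9r_i=2d_i+r_{i+1}$. We check that $f^{[2]}(r_i)=r_{i+1}$, using $\frac5{18}<b_1$ and $\frac12<b_2<\frac23$.

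- If $d_i=0$, then $r_i\le3r_i\le\frac16<b_1$. Hence $f^{[2]}(r_i)=9r_i=r_{i+1}$.
- If $d_i=1$, then $\frac29\le r_i\le\frac5{18}<b_1$ and $3r_i>b_2$. Hence $f^{[2]}(r_i)=9r_i-2=r_{i+1}$.
- If $d_i=2-\varepsilon$, then $\frac29(2-\varepsilon)\le r_i\le\frac12$, so $r_i\in(b_1,b_2)$. Its image $(2-\varepsilon-r_{i+1})/3$ lies in $[\frac{2-\varepsilon}4,\frac{2-\varepsilon}3]\subset(b_1,b_2)$. Hence again $f^{[2]}(r_i)=r_{i+1}$.

So the orbit of $r_0$ stays in $[0,1]$, and it visits $(b_1,b_2)$ infinitely often exactly when $X$ is infinite. Take
$$r=r_0=\tfrac29\big(t^{i_0}+A(t)\big),\qquad r'=\tfrac29A(t).$$
Both are computable in polynomial time. The first two cases above, applied to the digits $A_i$, show that the orbit of $r'$ never visits $(b_1,b_2)$.

If $\Phi$ is true, then $X$ is infinite, so the orbit of $r$ cannot reach $r'$. If $\Phi$ is false, then $d_i=A_i$ for all large $i$, so $r_i=r'$ for every large multiple $i$ of the period of $A$. Since PSPACE is closed under complement, the theorem follows. ∎

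## 6 Summary and open problems

On the encoding set of [1], NP-hardness starts at width 2 for one input and at width 1 for two inputs. Neither bound can be lowered unless P = NP. On the limit set, two inputs and one neuron with fixed weights already reach PSPACE, which is an upper bound for all ReLU networks on that set. For evenly spaced digits and at least two non-zero weights, thickness determines the complexity of a single neuron. All these results concern exact arithmetic, and we have not addressed widths 2 and 3 on the whole interval $[0,1]$.

Three questions remain.

1. Is membership of a rational in $\mathbb D_\infty$ coNP-hard, or is it in P?
2. Does the trichotomy extend to arbitrary integer digit sets?
3. Our hard slope is effectively constructible but has a very large denominator. What is the simplest slope for which meeting the four-corner Cantor set is PSPACE-complete?
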